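# Demographic prisoner's dilemma without births: escape from mean field extinction and iterated logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Epstein's Demographic Prisoner's Dilemma, cooperators and defectors move on a torus, accumulate payoffs, and die when ruined. Gibaud derived random matching and mean field limits for a version without births. We ask how likely cooperation is to survive forever in that version when the mean field model predicts its extinction.

We fix the torus and the rates, and start from $N$ i.i.d. particles with bounded wealth. We assume that every initially occupied site carries both strategies and is in the mean field extinction regime. Let $\kappa=\lfloor \mathbf S/\mathbf R\rfloor+2$, where $\mathbf R$ is the reward and $\mathbf S$ the sucker's loss. If all sites are occupied, the survival probability is $N^{-\kappa+o(1)}$. If the farthest site is at distance $r\ge1$ from the occupied ones, it is
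$$\big(\log_1N\cdots\log_{r-1}N\,(\log_rN)^{2+o(1)}\big)^{-\kappa},$$
where $\log_j$ is the $j$-fold iterated logarithm. Given survival, exactly $\kappa$ cooperators survive with probability tending to one.

## 1. Introduction

Epstein [4] proposed the Demographic Prisoner's Dilemma as evidence, obtained by simulation, that space can keep unconditional cooperators alive among defectors. Durrett and Levin [3] had stressed that mean field, discrete and spatial descriptions of one interaction may behave differently. Gibaud [6] connected three such descriptions for the following version of Epstein's model, which has no births.

1. There are $N$ particles on the torus $V=(\mathbb Z/m\mathbb Z)^2$. They perform independent simple random walks $X_i$ with jump rate $d>0$. For $m=1$, a jump leaves the particle in place.
2. Particle $i$ is a cooperator or a defector for life. It has a wealth $Y_i$ and dies as soon as $Y_i\le0$.
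3. Each unordered pair has a Poisson clock of rate $v>0$. When it rings, the pair plays if both members are alive and share a site.
4. The payoffs satisfy $\mathbf T>\mathbf R>0$ and $\mathbf S>\mathbf P>0$.
   - Two cooperators gain $\mathbf R$ each.
   - In a mixed pair, the defector gains $\mathbf T$ and the cooperator loses $\mathbf S$.
   - Between two defectors, a fair coin selects one who loses $2\mathbf P$. The other is unaffected.
5. We take the initial triples (position, wealth, strategy) i.i.d., with a law $\nu$ that does not depend on $N$ and with wealth in a bounded interval $(0,w]$. We call $V_0$ the set of sites charged by $\nu$, and assume that each of them carries both strategies with positive probability.

It is shown in [6] that this system becomes a random matching model as $d\to\infty$, and then a mean field model as $N\to\infty$. These limits do not say whether anybody is alive at the end. Our question is the following. *When the mean field model predicts extinction, what is the probability that cooperation nevertheless survives forever, and does space change it?*

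Dorofeenko and Shorish [2] studied a reaction-diffusion approximation of Epstein's model. For the model with births and a bounded population, Gibaud [7] proved almost sure extinction when $\mathbf S$ is much larger than $\mathbf R$, and coexistence with positive probability when $\mathbf R$ and $\mathbf T$ are large. These results are qualitative, and we know of no earlier asymptotics for the survival probability.

Without wealth, the model reduces to the reactions $A+A\to A$ and $A+B\to A$. For homogeneous initial data, the large-time decay of their densities was studied by Rajesh and Zaboronski [10] and, rigorously, by Tribe and Zaboronski [11]. The first reaction alone is the spatial Kingman coalescent. Angel, Berestycki and Limic [1] discovered that it spreads from a crowded site in a cascade, sending of order $\log_jN$ particles to distance $j$. That cascade is the origin of our iterated logarithms. The work here is to estimate a rare event inside it, for two species that change each other's wealth.

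We now state the results.

**Mean field assumption.** Consider the non-linear Markov process with initial law $\nu$ in which a living particle stays at its site $x$ and evolves as follows.

- A cooperator gains $\mathbf R$ at rate $a_x(t)$ and loses $\mathbf S$ at rate $b_x(t)$.
- A defector gains $\mathbf T$ at rate $a_x(t)$ and loses $2\mathbf P$ at rate $b_x(t)/2$.

Here $a_x(t)$ and $b_x(t)$ are the probabilities of being a living cooperator and a living defector at $x$ at time $t$. Up to a linear time change, this is the mean field model of [6] run separately at each site. It is well defined by [8, Proposition 2.3]. We assume
$$\lim_{t\to\infty}a_x(t)=0\qquad\text{for every }x\in V_0.\tag{E}$$
This regime is non-empty for all payoffs.

**Proposition 1.1.** *Suppose that at each $x\in V_0$ the initial wealth is independent of the strategy, and the proportion $p_x$ of cooperators satisfies $p_x\mathbf R<(1-p_x)(\mathbf S-\mathbf P)$. Then* (E) *holds.*

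**Survival probability.** Let $C(t)$ be the number of living cooperators. Set $\ell_0=N$, $\ell_{j+1}=\log\ell_j$, and
$$\kappa=\lfloor \mathbf S/\mathbf R\rfloor+2,\qquad r=\max_{x\in V}\operatorname{dist}(x,V_0),\qquad \Theta_r=\ell_r\prod_{j=1}^r\ell_j .$$
Thus $\Theta_0=N$, $\Theta_1=(\log N)^2$ and $\Theta_2=\log N\,(\log\log N)^2$.

**Theorem 1.2.** *Assume* (E)*. As $N\to\infty$ with all other parameters fixed,*
$$\mathbb P(C(\infty)\ge1)=\Theta_r^{-\kappa}\,\ell_r^{\,o(1)} .$$
*More generally, for fixed $k\ge1$ and $0<t<\infty$,*
$$\mathbb P(C(t)\ge k)=\Theta_r^{-k}\,\ell_r^{\,o(1)},\qquad \mathbb P(C(\infty)\ge k)=\Theta_r^{-\max(k,\kappa)}\,\ell_r^{\,o(1)} .$$

**Corollary 1.3.** *Under* (E)*, $\ \mathbb P(C(\infty)=\kappa\mid C(\infty)\ge1)\to1$.*

The random matching model is the one-site model with a different value of $v$, so it is covered by the case $r=0$. Suppose, for example, that all particles start at one site, that $m\ge2$, and that (E) holds. For every fixed $d$, cooperation survives with probability $(\log N)^{-\kappa+o(1)}$. In the homogenized model it survives with probability $N^{-\kappa+o(1)}$.

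Here is the heuristic. Among $n$ defectors, a cooperator lives for a time of order $1/n$, so it leaves their site alive with probability of order $1/n$. It is hit twice as often as a defector, so it outlasts their mutual destruction with probability about $n^{-2}$. Its best chance is to run to the farthest site, past crowds of sizes $\ell_0,\dots,\ell_{r-1}$, and to outlast the $\ell_r$ defectors who get there. The expected number of cooperators who succeed is about $1/\Theta_r$. One defector always remains, and it takes $\kappa$ cooperators to withstand it forever.

Section 2 treats populations of fixed size and the mean field model. Sections 3 and 4 prove the upper and lower bounds. Section 5 extends the result to finite graphs and to $\mathbb Z^n$.

## 2. The Model

### 2.1. Notations

We rescale time so that $v=1$. Let $C_x(t)$ and $D_x(t)$ count the living cooperators and defectors at $x$. The totals $C(t)$ and $D(t)$ are non-increasing. Put
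$$A(t)=\int_0^tC(s)\,ds,\qquad V_j=\{x:\operatorname{dist}(x,V_0)\le j\},\qquad s_{-1}=0,\qquad s_j=\ell_{j+1}^{-10}.$$
We always take $N$ large, so that $s_{j-1}\le1/\ell_j\le s_j$. Note that $s_j\to0$ and $s_j=\ell_j^{-o(1)}$.

The positive constants $K,c$ may change from line to line, and depend neither on $N$ nor on $t$. We write $O(\ell^{-\infty})$ for a quantity that is $O(\ell^{-M})$ for every $M$. We write $\xi_N=O_P(u_N)$ if $\xi_N/u_N$ is tight. We use freely that a counting process is $O_P(u_N)$ when its compensator is.

### 2.2. A population of fixed size

**Lemma 2.1.**

1. *If $N\ge\kappa$, then almost surely $C(\infty)=0$ or $C(\infty)\ge\kappa$.*
2. *Let $k\ge\kappa$. Start with at least $k$ living cooperators, at most $M$ living particles, and no defector richer than $M$. Then $\mathbb P(C(\infty)\ge k)\ge c(M)>0$.*

*Proof.* Let all walks and clocks run forever, and let $G_{ij}(t)$ count the rings of the pair $\{i,j\}$ at which $X_i=X_j$. By the ergodic theorem, $G_{ij}(t)/t$ tends to a positive constant common to all pairs. For disjoint sets $I,I'$ and $i\in I$, put
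$$\Delta_i=\mathbf R\sum_{j\in I\setminus\{i\}}G_{ij}-\mathbf S\sum_{j\in I'}G_{ij}.$$
Its drift has the sign of $(|I|-1)\mathbf R-|I'|\mathbf S$.

(1) We may assume that there is a defector. One always remains, since the winner of a game between defectors is unharmed. Let $I$ and $I'\neq\emptyset$ be the sets of cooperators and defectors that never die. Then $Y_i-\Delta_i$ is eventually constant for $i\in I$.

For any fixed such sets with $1\le|I|<\kappa$, the drift is non-positive. Sampled at the integer times at which all walks are back at their initial positions, $\Delta_i$ is a non-degenerate random walk with non-positive mean. Hence $\liminf\Delta_i=-\infty$, which contradicts $Y_i>0$.

(2) Fix $M'$. With probability at least $c(M,M')$, the following happens within one unit of time. The particles gather at one site, the defectors play each other until one is left, the cooperators play each other until all are richer than $M'$, and no mixed game occurs. From then on, each $\Delta_i$ has positive drift and hence a finite infimum. For $M'$ large, all these infima exceed $-M'$ with probability at least $1/2$. ∎

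### 2.3. The mean field model

In the next two proofs we drop the index $x$. Let $G$ and $L$ be independent Poisson processes with intensities $a(t)$ and $b(t)$. They represent the gains and losses of a cooperator.

*Proof of Proposition 1.1.* Give a defector the same initial wealth and the same gain times as the cooperator. Obtain its losses from $L$ by tossing a fair coin at each point. The proportion of heads among the first $n$ tosses is a reverse martingale. By the maximal inequality, it never exceeds $\mathbf S/(2\mathbf P)$ with probability at least $1-\mathbf P/\mathbf S$.

On this event, which depends only on the coins, the defector is alive whenever the cooperator is. Thus $b/(1-p)\ge(1-\mathbf P/\mathbf S)a/p$, and so $\mathbf Sb\ge(1+\varepsilon)\mathbf Ra$ for some $\varepsilon>0$. If $a(\infty)>0$, the law of large numbers gives $\mathbf RG-\mathbf SL\to-\infty$. Then every cooperator dies, a contradiction. ∎

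We next use the Loomis–Whitney inequality in the following form [5]. If a product probability space has $n$ factors, and the event $E_u$ does not depend on the $u$-th coordinate, then $\mathbb P(\bigcap_uE_u)^{n-1}\le\prod_u\mathbb P(E_u)$.

**Lemma 2.2.** *Under* (E)*, $\int_0^\infty a_x(t)\,dt<\infty$ for every $x\in V_0$.*

*Proof.* We have $a(t)\le \pi(t)$, where
$$\pi(t)=\mathbb P\big(w+\mathbf RG(s)-\mathbf SL(s)>0\text{ for all }s\le t\big).$$
Choose $n$ with $(1-\frac1{2n})\mathbf T>\mathbf R$. Give the points of $G$ and $L$ independent uniform colours in $\mathbb Z/2n\mathbb Z$. Let $G^u$ count the points of $G$ whose colour is not $u$, and let $L^u$ count the points of $L$ with colour in $\{u+1,\dots,u+n\}$.

Apply the strong law to the sequences of colours. It gives $w'$ such that, with probability at least $1/2$ conditionally on $(G,L)$,
$$\mathbf TG^u\ge\mathbf RG-w'\quad\text{and}\quad2\mathbf PL^u\le\mathbf SL+w'\qquad\text{for all $u$, at all times.}$$
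So the events
$$E_u=\{w+2w'+\mathbf TG^u(s)-2\mathbf PL^u(s)>0\text{ for all }s\le t\}$$
satisfy $\mathbb P(\bigcap_uE_u)\ge\pi(t)/2$. The colour classes are independent, and $E_u$ ignores class $u$. Therefore $\mathbb P(E_0)\ge(a(t)/2)^{1-1/(2n)}$.

A defector can be realized with gains $G$ and losses $L^0$. It is alive at time $t$ if $E_0$ holds, $L^0(1)=0$, and $G$ has at least $(w+2w')/\mathbf T$ points of colour $0$ in $[0,1]$. The third event is independent of the first two, and conditioning on the second only increases the probability of the first. Hence $b\ge c\,a^{1-1/(2n)}$, that is,
$$a\le Ka^{1/(2n)}\,b.$$
By (E), $a/b\to0$. Consequently
$$a(t)\le\mathbb E\,e^{w+\mathbf RG(t)-\mathbf SL(t)}\le K\exp\Big(-c\int_0^tb\Big).$$
The last two displays give $a(t)\le Kb(t)\exp(-c\int_0^tb)$, which is integrable. ∎

From now on we assume (E), and set $\Lambda=2+\sum_{x\in V_0}\int_0^\infty a_x$.

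**Lemma 2.3.** *For each fixed $u>0$, $\ \mathbb P(A(u/N)>\Lambda-1)=O(N^{-\infty})$.*

*Proof.* Fix $x\in V_0$, $t\le u$ and $p\ge2$, and put
$$e_x(t)=|C_x(t/N)/N-a_x(t)|+|D_x(t/N)/N-b_x(t)|.$$
Let $\mu^N_s$ be the empirical measure at time $s/N$. Let $\phi_s(\xi)\in[0,1]$ be the probability that a mean field particle in state $\xi$ at time $s$ is a living cooperator at $x$ at time $t$. Apply Dynkin's formula to $\langle\mu_s^N,\phi_s\rangle$ and use the backward equation for $\phi$. This gives
$$|C_x(t/N)/N-a_x(t)|\le|\langle\mu_0^N-\nu,\phi_0\rangle|+|\mathcal M_t|+K\int_0^te_x(s)\,ds+K/N .$$
The last term accounts for the motion and for the absence of self-play.

The martingale $\mathcal M$ has jumps of size at most $2/N$, and their number is dominated by a Poisson variable of mean $KN$. By the Hoeffding and Burkholder–Davis–Gundy inequalities, the first two terms are $O(N^{-1/2})$ in $L^p$. The same argument applies to defectors, and Gronwall's lemma yields $\sup_{t\le u}\|e_x(t)\|_p=O(N^{-1/2})$.

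The number of jumps of the walks before time $u/N$ is Poisson of mean $du$, and it bounds the number of particles outside $V_0$. So $A(u/N)$ is at most $\Lambda-2$ plus a term that is $O(N^{-1/2})$ in $L^p$. Markov's inequality concludes. ∎

## 3. Upper bound on the survival probability

In this section we prove the following.

**Proposition 3.1.** *For every $k\ge1$ and $\varepsilon>0$, we have $\mathbb P(C(s_r)\ge k)\le\Theta_r^{-k}\ell_r^{\,\varepsilon}$ for large $N$.*

### 3.1. A coalescent below the defectors

Give each defector a token at time $0$. When two holders play, the loser's token is destroyed. When a holder loses to a defector without a token, the token passes to the winner. Tokens are thus always held by distinct living defectors, and their numbers satisfy
$$Z_x(t)\le D_x(t).$$
The process $Z$ is the spatial Kingman coalescent: tokens jump at rate $d$, and one is destroyed at $x$ at rate $\binom{Z_x}2$.

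These rates depend on $Z$ only. We may therefore construct the system by sampling $Z$ first, choosing uniformly the tokens responsible for each of its transitions, and running all other transitions at their usual rates. In particular, conditionally on the whole path of $Z$, the jumps and games of cooperators keep their rates.

Let $f(u)=2/u-2u^{-3/4}$, which is non-negative and decreasing on $(0,1]$. The next two lemmas give the form of the cascade of [1] that we need. The first uses the same representation by exponential variables as [1, Section 2].

**Lemma 3.2.** *Consider the pure death chain with rates $\binom k2+dk$, started from $n$, and let $2/n\le s\le1/2$. With probability at least $1-Ke^{-c/\sqrt s}$, it is at least $f(t+2/n)$ at every time $t\le s$.*

*Proof.* We may assume that $s$ is small. The hitting time $\tau_k$ of $k$ is a sum of independent exponential variables. Its mean is $2/k-2/n+O(k^{-2})$, and the second moments of the summands add up to $O(k^{-3})$. The Chernoff bound based on $e^{-y}\le1-y+y^2/2$ gives
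$$\mathbb P(\tau_k\le\mathbb E\tau_k-k^{-5/4})\le e^{-c\sqrt k}.$$
Let $k_0=\lfloor1/(3s)\rfloor$. With the stated probability,
$$\tau_k+2/n\ge\tfrac2k(1-k^{-1/4})\ge\tfrac1k\qquad\text{for }k_0\le k\le n.$$
Then $\tau_{k_0}>s$. If the chain is at $k$ at time $t\le s$ and $u=t+2/n$, we get first $k\ge1/u$, and then $k\ge\frac2u(1-u^{1/4})=f(u)$. ∎

For constants $\eta_j>0$, define
$$H_j=\big\{Z_x(t)\ge f(t+\eta_j/\ell_j)\ \text{ for all }x\in V_j\text{ and }t\in[s_{j-1},s_j]\big\},$$
and write $H_{\le j}=H_0\cap\dots\cap H_j$.

**Lemma 3.3.** *The $\eta_j$ can be chosen so that $\mathbb P(H_0^c)=O(N^{-\infty})$ and $\mathbb P(H_{j-1}\cap H_j^c)=O(\ell_j^{-\infty})$ for $1\le j\le r$.*

*Proof.* From any given time on, $Z_x$ dominates the chain of Lemma 3.2. Moreover $e^{-c/\sqrt{s_j}}=O(\ell_j^{-\infty})$. It therefore suffices to show that $Z_x(s_{j-1})\ge c\ell_j$ for $x\in V_j$, outside an event of the allowed probability. For $j=0$ this is a binomial estimate. For $j\ge1$ and $x\in V_{j-1}$, it follows directly from $H_{j-1}$.

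Let $x\in V_j\setminus V_{j-1}$, with a neighbour $y\in V_{j-1}$. On $H_{j-1}$,
$$\int_0^{s_{j-1}}Z_y\ \ge\int_{s_{j-2}}^{s_{j-1}}f(t+\eta_{j-1}/\ell_{j-1})\,dt=(2-o(1))\ell_j .$$
So, except with probability $e^{-c\ell_j}$, at least $n=\lceil c'\ell_j\rceil$ tokens jump to $x$ before $s_{j-1}$, for a small $c'>0$.

The process $Z_x\wedge n$ steps down at rate at most $n^2+dn$, and $(n^2+dn)s_{j-1}\to0$. Except with probability $e^{-c\ell_j}$, it steps down fewer than $n/2$ times before $s_{j-1}$. Either it reaches $n$, or every arrival increases it. In both cases $Z_x(s_{j-1})\ge n/2$. ∎

### 3.2. Moments of the cooperators

Fix $\gamma\in(3/2,2)$, and define $\theta>0$ by $1-e^{-\theta\mathbf S}=\gamma/2$. Given $Z$ and $t$, let $\xi$ be an independent walk and put
$$q(s,x)=\mathbb E_{\xi(s)=x}\exp\Big(-\frac\gamma2\int_s^tZ_{\xi(u)}(u)\,du\Big),\qquad q_t=\max_{x\in V_0}q(0,x),$$
where the expectation is over $\xi$ only. The quantity $q_t$ is non-increasing in $t$.

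Let $U_k(t)$ be the sum of $\prod_{l\le k}e^{\theta Y_{i_l}(t)}$ over ordered $k$-tuples of distinct living cooperators.

**Lemma 3.4.** *There is $K_0$, independent of $k$, such that*
$$\mathbb E[U_k(t);A(t)\le\Lambda\mid Z]\le(K_0Nq_t)^k .$$
*In particular, $\mathbb P(C(t)\ge k,\,A(t)\le\Lambda\mid Z)\le(K_0Nq_t)^k/k!$.*

*Proof.* Let $\rho=e^{2\theta\mathbf R}-1$. For distinct indices $i_1,\dots,i_k$, set
$$\Phi(s)=e^{-k\rho A(s)}\prod_{l\le k}\mathbf 1_{\{i_l\text{ is a living cooperator at time }s\}}\,e^{\theta Y_{i_l}(s)}\,q(s,X_{i_l}(s)).$$
Conditionally on $Z$, the drift of $\Phi$ has three parts.

- By the Feynman–Kac equation, the motion and $\partial_sq$ contribute $\frac\gamma2\sum_lZ_{X_{i_l}}\Phi$.
- Games with defectors contribute at most $-\frac\gamma2\sum_lD_{X_{i_l}}\Phi$.
- Games between two cooperators involving some $i_l$ occur at rate at most $kC$, and multiply $\Phi$ by at most $1+\rho$. The factor $e^{-k\rho A}$ compensates them.

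Since $Z\le D$, the process $\Phi$ is a supermartingale on $[0,t]$. Also $\Phi(0)\le(e^{\theta w}q_t)^k$. Summing over tuples gives the claim with $K_0=e^{\theta w+\rho\Lambda}$. ∎

**Lemma 3.5.** *We have*
$$Nq_t\le KN(1+Nt)^{-\gamma}+K\qquad\text{on }H_0,\text{ for }t\le s_0,\tag{3.1}$$
$$Nq_{s_j}\le K(\ell_1\cdots\ell_j)^{-1}\qquad\text{on }H_{\le j},\text{ for }0\le j\le r,\tag{3.2}$$
$$Nq_{s_r}\le\Theta_r^{-1}\ell_r^{\,2-\gamma+o(1)}\qquad\text{on }H_{\le r}.\tag{3.3}$$

*Proof.* Since $\ell_is_{i-1}\le1$,
$$\varphi_i(u):=\exp\Big(-\frac\gamma2\int_0^u\mathbf 1_{[s_{i-1},s_i]}(s)\,f(s+\eta_i/\ell_i)\,ds\Big)\le K\big(1+\ell_i(u\wedge s_i)\big)^{-\gamma}.$$
Let $E_0,E_1,\dots$ be the independent exponential holding times of $\xi$. As $\gamma>1$, we have $\mathbb E\varphi_i(E_i)\le K/\ell_i$.

Before time $E_i$, the walk has jumped at most $i$ times, so it lies in $V_i$. The intervals $(s_{i-1},s_i)$ are disjoint. Hence $q_{s_j}\le\prod_{i\le j}\mathbb E\varphi_i(E_i)$ on $H_{\le j}$, which is (3.2). Likewise $q_t\le\mathbb E\varphi_0(E_0\wedge t)$ gives (3.1).

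Finally $V_r=V$. For $j=r$, the last factor can therefore be replaced by $\varphi_r(s_r)\le K(\ell_rs_r)^{-\gamma}$. This gives (3.3). ∎

We must now remove the restriction $A(t)\le\Lambda$.

**Lemma 3.6.** *There is $K_1$ such that, with probability $1-O(N^{-\infty})$, we have $A(s_0)\le\Lambda-\frac12$ and*
$$C(t)\le\overline C(t):=K_1N(1+Nt)^{-\gamma}+2t^{-1/2}\qquad\text{for all }t\le s_0 .$$

*Proof.* Let $t\le s_0$ and $k=\lceil K_2N(1+Nt)^{-\gamma}+t^{-1/2}\rceil$, with $K_2\geq1$ large. By (3.1), $k\ge e^2K_0Nq_t$ on $H_0$. Lemma 3.4 gives
$$\mathbb P(H_0,\ C(t)\ge k,\ A(t)\le\Lambda)\le e^{-k}\le e^{-\ell_1^5}.$$
Apply this at the $O(\ell_1)$ times $2^i/N\le s_0$, $i\ge0$, and use the monotonicity of $C$. Take $K_1=4K_2$ and $\sigma=\inf\{t:A(t)\ge\Lambda\}$. With probability $1-O(N^{-\infty})$, we obtain $C\le\overline C$ on $[0,s_0\wedge\sigma]$.

Choose $u$ so that $\int_{u/N}^{s_0}\overline C\le1/2$ for large $N$. By Lemma 2.3, $A(s_0\wedge\sigma)\le\Lambda-\frac12$ with probability $1-O(N^{-\infty})$, and then $\sigma>s_0$. ∎

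### 3.3. End of the proof

We first claim that
$$\mathbb P(A(s_r)>\Lambda)=o(\Theta_r^{-k}).\tag{3.4}$$
For $r=0$ this follows from Lemma 3.6, so let $r\ge1$.

By Lemma 3.4, (3.2) and Lemma 3.6,
$$\mathbb P(C(s_0)\ge\ell_2)\le K^{\lceil\ell_2\rceil}/\lceil\ell_2\rceil!+O(N^{-\infty})=O(\ell_1^{-\infty}).$$
Since $\ell_2s_1\to0$, we have $A(s_1)\le\Lambda-\frac14$ with probability $1-O(\ell_1^{-\infty})$. Lemmas 3.3 and 3.4 with (3.2) then give $\mathbb P(C(s_1)\ge3k)=O(\ell_1^{-3k})$. Outside these events, $A(s_r)\le\Lambda-\frac14+3ks_r\le\Lambda$. As $\Theta_r\le\ell_1^2$, this proves (3.4).

Now decompose according to the first $H_j$ that fails. Lemmas 3.3–3.5 give
$$\mathbb P(C(s_r)\ge k)\le o(\Theta_r^{-k})+\sum_{j=1}^r(\ell_1\cdots\ell_{j-1})^{-k}\,O(\ell_j^{-\infty})+\Theta_r^{-k}\ell_r^{\,k(2-\gamma)+o(1)}.$$
The sum is $o(\Theta_r^{-k})$, because $\Theta_r\le\ell_1\cdots\ell_{j-1}\ell_j^2$. Taking $\gamma$ close to $2$ proves Proposition 3.1. ∎

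## 4. Lower bound on the survival probability

### 4.1. Framework and goal

**Proposition 4.1.** *For every $k\ge1$ and $\varepsilon>0$ there is $M$ such that, for large $N$, the following has probability at least $\Theta_r^{-k}\ell_r^{-\varepsilon}$. At time $1$, at least $k$ cooperators and at most $M$ particles are alive, and no defector is richer than $M$.*

We need upper bounds on the defectors. The difficulty is that they grow rich while the cooperators collapse, and a few rich defectors could keep a site dangerous for a long time. We show that this wealth is spent by time $s_0$.

**Notations.** Keep a fixed $\gamma\in(3/2,2)$. For a defector $i$ we use three quantities.

- Its number of *lives* is $\lambda_i(t)=\lceil Y_i(t)/(2\mathbf P)\rceil$, set to $0$ after death.
- Its number of gains up to time $t$ is $\Gamma_i(t)$.
- The compensator of its losses is $h_i(t)=\frac12\int_0^t\mathbf 1_{\{i\text{ alive}\}}(D_{X_i(s)}(s)-1)\,ds$.

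Let $g=\lceil\max(\mathbf T,w)/(2\mathbf P)\rceil$. A loss removes one life and a gain adds at most $g$, so $\lambda_i\le g(1+\Gamma_i)$.

Let $B_x^s(t)$ count the defectors that are alive at $x$ at time $t$ and have not jumped during $(s,t]$. A living defector that has never jumped is a *resident*, and $B(t)=\sum_xB_x^0(t)$ is the number of residents. Let $J(t)$ count the defectors that have jumped alive by time $t$.

Let $\tau$ be the first time in $[0,s_0]$ at which $A>\Lambda$, or $C>\overline C$, or the inequality defining $H_0$ fails. Set $\tau=\infty$ if there is no such time. By Section 3, $\mathbb P(\tau=\infty)\to1$.

### 4.2. Preliminary work

Let $F(s,t)$ be the number of mixed games in $(s,t]$. Each of them lowers $\lceil Y_i/\mathbf S\rceil$ by one for some cooperator $i$. Hence $F(s,t)$ is at most $KU_1(s)$ plus $K$ times the number of games between cooperators in $(s,t]$. The compensator of the latter number is at most $C(s)A(t)$. Lemma 3.4 and (3.1) therefore give, for $s\le s_0$,
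$$\mathbb E\big[U_1(s)+F(s,s_0\wedge\tau);\ s<\tau\big]\le KN(1+Ns)^{-\gamma}+K.\tag{4.1}$$
In particular $U_1(s_0)$ is tight, and the same counting shows that
$$C(s_0),\quad A(1)\quad\text{and}\quad F(s_0,1)\quad\text{are }O_P(1).\tag{4.2}$$

A defector gains at rate at most $C$. So for every $z\ge1$,
$$\mathbf 1_{\{i\text{ alive}\}}\,4^{\Gamma_i(t)}z^{\lambda_i(t)}\exp\big((1-1/z)h_i(t)-4z^gA(t)\big)\quad\text{is a supermartingale.}\tag{4.3}$$
By optional stopping, on $\{\lambda_i(s)\le M\}$,
$$\mathbb P\big(h_i(t)-h_i(s)>h,\ A(t)\le M\mid\mathcal F_s\big)\le K_{z,M}\,e^{-(1-1/z)h}.\tag{4.4}$$

**Lemma 4.2.**

1. *For $t\le1$, $\ \mathbb E[B(t);A(t)\le\Lambda]\le K\log(2+Nt)/t$.*
2. *Let $s=s(N)\in[0,1)$ and $n=n(N)\to\infty$. If $D_x(s)=O_P(n)$ and $\max_i\lambda_i(s)=O_P(1)$, then $\int_s^1B^s_x\le(2+o_P(1))\log n$.*

*Proof.* (1) The count $B_x^0$ is non-increasing, so every resident $i$ of $x$ at time $t$ has $h_i(t)\ge t(B^0_x(t)-1)/2$. Thus
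$$B^0_x(t)\le1+2h/t+\#\{i:h_i(t)>h\}.$$
Apply (4.4) with $z=2$ and $h=2\log(2+Nt)$.

(2) Consider the last defector to be counted by $B_x^s$. While it is counted, $B_x^s\le D_x=1+2h_i'$. Hence
$$\int_s^1B_x^s\le1+2\max_i\,(h_i(1)-h_i(s)),$$
where the maximum is over the defectors alive at $x$ at time $s$. Apply (4.2), then (4.4) with $h=(1+\varepsilon)\log n$ and $z$ large, and a union bound. ∎

Taking $s=0$ gives $\int_0^1B=O_P(\ell_1)$. Hence
$$J(s_0)=O_P(\ell_1),\qquad D(s_0)\le J(s_0)+s_0^{-1}\int_0^{s_0}B=O_P(\ell_1^{11}).\tag{4.5}$$

The next lemma is the key to the lower bound. It uses the fact that a defector's loss changes nobody else's wealth.

**Lemma 4.3.** *We have $\max_i\sup_{s_0\le t\le1}\lambda_i(t)=O_P(1)$.*

*Proof.* Fix $\alpha\in(\frac g{g+1},1)$ and an integer $L\ge11/(1-\alpha)$. Let $Q(t)$ be the sum of $(\lambda_i(t)-L)_+$ over the residents. We show that, for a large constant $u$,
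$$\mathbb E[Q(t);t<\tau]\le K+\frac K{t\,h^{10}}\qquad\text{for }\frac uN\le t\le s_0,\quad\text{where }h=\log(Nt).\tag{4.6}$$

Put $t'=te^{-h/3}$. On $\{t<\tau\}$, the inequality defining $H_0$ shows that every resident at time $t$ satisfies
$$h_i(t)\ge h-K,\qquad h_i(t)-h_i(t')\ge h/3-K\ge h/4.\tag{4.7}$$
Let $\chi_i$ be the number of losses of $i$ in $(t',t]$. With sums over the residents at time $t$,
$$Q(t)\le gF(t',t)+\sum_{\Gamma_i(t)>h^\alpha}g(1+\Gamma_i(t))+\sum_{\Gamma_i(t)\le h^\alpha}(\lambda_i(t')-\chi_i-L)_+ .$$
We bound the expectations of these three terms on $\{t<\tau\}$.

**Step 1: recent gains.** By (4.1), the first term contributes at most $K+Kt^{-1}e^{-(2\gamma/3-1)h}$. This suffices because $\gamma>3/2$.

**Step 2: many gains.** Use (4.3) with $z=h^{1/(g+1)}$, together with (4.7). We get
$$\mathbb E[4^{\Gamma_i(t)};\ i\text{ resident at }t,\ t<\tau]\le \exp\big(-h+Kh^{g/(g+1)}\big).$$
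If $\Gamma>h^\alpha$, then $1+\Gamma\le2^{-h^\alpha}4^\Gamma$. Since $Ne^{-h}=1/t$, the second term contributes at most $Kt^{-1}e^{-ch^\alpha}$.

**Step 3: few gains.** Fix $i$, and realize its losses as $\Pi(h_i(\cdot))$ for a separate unit Poisson process $\Pi$. Consider the modified system in which $i$ never dies. It agrees with the true system until $i$ dies.

In the modified system, the positions, the gains of $i$ and the states of all other particles are independent of $\Pi$. Let $\mathcal H$ be the σ-field that they generate, together with the initial data. Let $E_i\in\mathcal H$ be the event that, in the modified system, $i$ is a defector that does not jump before $t$ and
$$\Gamma_i(t)\le h^\alpha,\qquad h_i(t)-h_i(t')\ge h/4,\qquad A(t)\le\Lambda .$$
On $\{t<\tau\}$, this event holds for every index in the third sum.

Count $\chi_i$ in the modified system, and let $\lambda=\lambda_i(t')$ be the true number of lives. Condition on $\mathcal H$ and on the losses of $i$ up to $t'$. On $E_i$, the number $\lambda\le2gh^\alpha$ is then known, and $\chi_i$ is Poisson with mean $\mu\ge h/4$. For $u$ large, $\lambda/\mu\le8gh^{\alpha-1}\le1/2$.

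Comparing Poisson weights gives $\mathbb P(\chi_i\le\lambda-1-j)\le(\lambda/\mu)^j\,\mathbb P(\chi_i\le\lambda-1)$ under this conditioning. Summing over $j\ge L$,
$$\mathbb E[(\lambda-\chi_i-L)_+;E_i]\le Kh^{-11}\,\mathbb P(E_i,\ \chi_i\le\lambda-1).$$
On the last event, $i$ is a resident at time $t$ in the true system, and $A(t)\le\Lambda$. Summing over $i$ and using Lemma 4.2(1) proves (4.6).

**Step 4: conclusion.** For $t\le u/N$ we have $\mathbb E[Q(t);t<\tau]\le gN(1+\Lambda)$. Together with (4.6), this gives
$$\mathbb E[Q(s_0);s_0<\tau]\le K,\qquad\int_0^{s_0}\mathbb E[Q(t);t<\tau]\,dt\le K .$$
The first bound controls the residents at time $s_0$. Residents jump at rate $d$, so the second shows that the sum of $(\lambda_i-L)_+$ over all first jumps before $s_0$ is tight.

It remains to count the gains made after a first jump. By Lemma 4.2(1) and $B\le N$, we have $\mathbb EJ(t\wedge\tau)\le K\log^2(2+Nt)$. So the expected number of such gains before $s_0\wedge\tau$ is at most
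$$K\int_0^{s_0}\log^2(2+Nt)\,\overline C(t)\,dt\le K+K\ell_1^2\sqrt{s_0}\le K .$$
Hence $\max_i\lambda_i(s_0)$ is tight. During $(s_0,1]$ it increases by at most $gF(s_0,1)$, which is tight by (4.2). ∎

Choose a path $x_0,\dots,x_r$ of neighbouring sites with $\operatorname{dist}(x_j,V_0)=j$.

**Lemma 4.4.** *We have $\sum_i\lambda_i(1)=O_P(1)$, and*
$$\sup_{t\le1}D_{x_j}(t)=O_P(\ell_j)\quad(0\le j\le r),\qquad\int_0^1D_{x_r}\le(2+o_P(1))\,\ell_{r+1}.$$

*Proof.* We first show that the defectors come down from infinity, as the coalescent on a finite graph does [9]. Let $\zeta$ be the first time $t\ge s_0$ at which $C(t)>M$ or some $\lambda_i(t)>M$. By (4.2) and Lemma 4.3, $\limsup_N\mathbb P(\zeta\le1)\to0$ as $M\to\infty$.

On $[s_0,\zeta)$, the sum $W=\sum_i\lambda_i$ satisfies $D\le W\le MD$. By Cauchy–Schwarz, its drift is at most
$$-\sum_x\binom{D_x}2+gMD\le-cW^2+KW .$$
By Jensen's inequality, $\psi(t)=\mathbb E[W(t);t<\zeta]$ satisfies $\psi'\le-c\psi^2+K\psi$. Hence $\psi(t)\le K/(t-s_0)$ on $(s_0,1]$. This proves the first claim. Integrating, and using (4.5) on $[s_0,s_0+\ell_1^{-11}]$, we also get
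$$\int_{s_j}^1D=O_P(\ell_{j+2})\qquad\text{for each fixed }j\ge0.\tag{4.8}$$

Let $n_0=N$. For $j\ge1$, let $n_j$ count the defectors that leave $V_{j-1}$ alive before time $1$. By (4.5) and (4.8), $n_1=O_P(\ell_1)$. For $j\geq 1$, the number $n_{j+1}$ is at most the number of jumps of living defectors from $V_j\setminus V_{j-1}$. Its compensator is at most
$$d\Big(n_js_{j-1}+\int_{s_{j-1}}^1D\Big).$$
By induction and (4.8), $n_j=O_P(\ell_j)$ for every $j$. The second claim follows since $D_{x_j}\le n_j$.

For the third claim, split $\int_0^1D_{x_r}$ into four parts.

- The interval $[0,s_{r-1}]$ contributes at most $n_rs_{r-1}=o_P(1)$.
- The defectors counted by $B_{x_r}^{s_{r-1}}$ contribute at most $(2+o_P(1))\ell_{r+1}$, by Lemmas 4.2(2) and 4.3.
- The other defectors at $x_r$ during $[s_{r-1},s_r]$ have jumped there after $s_{r-1}$. There are $O_P(\ell_{r+1})$ of them, by (4.8) if $r\ge1$ and by (4.5) if $r=0$. They contribute $O_P(\ell_{r+1}s_r)=o_P(1)$.
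- The interval $[s_r,1]$ contributes $O_P(\ell_{r+2})$, by (4.8). ∎

### 4.3. Proof of Proposition 4.1

Fix $\delta\in(0,\varepsilon/k)$. For a set $I$ of $k$ indices, run the system without the particles of $I$, keeping all other walks and clocks. This reduced system is our model with $N-k$ particles. Call it *good* if
$$A(1)+C(1)+\sum_i\lambda_i(1)\le M,\qquad\sup_{t\le1}D_{x_j}(t)\le M\ell_j\ \ (j<r),\qquad\int_0^1D_{x_r}\le(2+\delta)\ell_{r+1}.$$
By (4.2) and Lemma 4.4, it is good with probability at least $1/2$ for a suitable $M$.

Let $\mathcal E_I$ be the event that the reduced system is good and every $i\in I$ satisfies the following.

1. It is a cooperator and starts at $x_0$.
2. It jumps exactly $r$ times before time $1$, along $x_0,\dots,x_r$, and spends at most $1/\ell_j$ at $x_j$ for $j<r$.
3. Before time $1$, no clock linking it to a living particle of the reduced system rings while the two share a site.

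Conditions 1 and 2 are independent of the reduced system, and have probability at least $c(\ell_0\cdots\ell_{r-1})^{-1}$ for each $i$. Given the reduced system and the paths of $I$, condition 3 holds independently for each $i$, with probability at least
$$\exp\big(-M-rM-(2+\delta)\ell_{r+1}\big)=c\,\ell_r^{-2-\delta}.$$
Therefore
$$\sum_I\mathbb P(\mathcal E_I)\ge cN^k(\ell_0\cdots\ell_{r-1})^{-k}\ell_r^{-(2+\delta)k}=c\,\Theta_r^{-k}\ell_r^{-\delta k}.$$

On $\mathcal E_I$, the particles outside $I$ evolve in the full system exactly as in the reduced one, up to time $1$. So all members of $I$ are alive at time $1$, and the full system has $C(1)\le M+k$. Consequently at most $\binom{M+k}k$ of the events $\mathcal E_I$ can occur together, and
$$\mathbb P\Big(\bigcup_I\mathcal E_I\Big)\ge c\,\Theta_r^{-k}\ell_r^{-\delta k}.$$
On this union, the state at time $1$ is as required, after enlarging $M$. ∎

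### 4.4. Proof of Theorem 1.2 and Corollary 1.3

Since $C$ is non-increasing and $s_r\to0$, Proposition 3.1 gives the upper bound for finite $t$. Combined with Lemma 2.1(1), it gives the upper bound for $t=\infty$.

From the state described in Proposition 4.1, the probability that no game occurs up to a fixed time $t$ is bounded below. This gives the lower bound for finite $t$. For $t=\infty$, apply Proposition 4.1 with $\max(k,\kappa)$, and then Lemma 2.1(2).

Finally, $\Theta_r\ge\ell_r$, so
$$\mathbb P(C(\infty)>\kappa\mid C(\infty)\ge1)=\Theta_r^{-1}\ell_r^{\,o(1)}\to0.$$
With Lemma 2.1(1), this proves the corollary. ∎

## 5. Extension to other models

The proofs use only that $V$ is a finite connected graph. Theorem 1.2 and Corollary 1.3 therefore hold on every such graph, for the same game and under the same assumptions on $\nu$.

On an infinite lattice there is no farthest site, and the product of logarithms does not terminate. In transient dimensions, a single cooperator can also avoid the defectors forever, so $\kappa$ plays no role.

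**Theorem 5.1.** *Replace the torus by $\mathbb Z^n$. Assume that $V_0$ is finite and that* (E) *holds. For all fixed $j,k\ge1$ and $0<t<\infty$,*
$$\mathbb P(C(t)\ge k)=(\ell_1\cdots\ell_j)^{-k}\,\ell_j^{\,o(1)} .$$
*If $n\ge3$, this also holds for $t=\infty$.*

*Proof.* The finiteness of $V$ was used in Lemma 2.1, which we no longer need, in (3.3), and in the drift estimate of Lemma 4.4. Elsewhere, $r$ may be any fixed integer.

For the upper bound, run Section 3 with $r=j$, using (3.2) in place of (3.3). This gives $\mathbb P(C(s_j)\ge k)\le K(\ell_1\cdots\ell_j)^{-k}$.

For the lower bound, take $r=j+1$. In Lemma 4.4, replace $W$ by $\sum_i\omega(X_i)\lambda_i$, where $\omega(x)=2^{-|x|_1}$. The motion adds at most $dW$ to its drift. Since $\omega$ is summable, Cauchy–Schwarz still bounds the drift by $-cW^2+KW$.

Thus the number of defectors in any fixed finite set is tight at time $1$ and satisfies (4.8). This suffices for the rest of that proof, because each family of jumps counted there after time $s_0$ starts in a fixed finite set. We obtain the last two claims of Lemma 4.4, and also
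$$D(1)\le n_{r+1}+\sum_{x\in V_r}D_x(1)=O_P(\ell_{r+1}).$$

In the definition of a good system, replace the bound on $\sum_i\lambda_i(1)$ by $D(1)\le M\ell_{r+1}$. Section 4.3 then gives
$$\mathbb P\big(C(1)\ge k,\ D(1)\le M\ell_{r+1}\big)\ge\Theta_r^{-k}\ell_r^{-1}.$$
On this event, choose $k$ living cooperators. The expected time that two walks spend together between times $1$ and $t$ is bounded, uniformly in their positions, if $t<\infty$ or $n\ge3$. By Jensen's inequality, the chosen cooperators play no defector in that period with probability at least $e^{-K\ell_{r+1}}=\ell_r^{-K}$. Since $\ell_r=\log\ell_j$, the resulting lower bound is $(\ell_1\cdots\ell_j)^{-k}\ell_j^{\,o(1)}$. ∎
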